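# The Optimal Accuracy of Confidence Intervals for Controlled Markov Chains

Claude

*Autonomous unpublished manuscript*

## Abstract

Su, Banerjee and Klabjan (2026) show that a model-based bootstrap yields asymptotically valid confidence intervals (CIs) in finite controlled Markov chains (CMCs) with an unknown, history-dependent, weakly mixing behavior policy. We determine how accurate any CI can be in this setting. We measure the error of a two-sided CI by the larger of its undercoverage and its relative excess length over the efficient normal interval. In classical problems this error is of order $1/n$. For a trajectory of length $n$ with mixing constant $\Delta$, we prove that the minimax error is $(\Delta^2/n)^{2/3}$, up to a logarithmic factor. The lower bound applies to every procedure and needs only two states and two actions. For bounded $\Delta$, it holds infinitely often along a single chain that meets all hypotheses of the bootstrap consistency theorem. A randomly shifted plug-in interval attains the rate in finite CMCs with uniformly positive occupation. The bootstrap percentile and pivot CIs do not, since their worst-case error is at least of order $\Delta/\sqrt n$. The results extend to offline policy evaluation (OPE) and optimal policy recovery (OPR).

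## 1 Introduction

Much of the case for the bootstrap rests on higher-order accuracy. For smooth functions of i.i.d. means under Cramér's condition, standard two-sided intervals have coverage error $O(1/n)$, and their expected length is within a factor $1+O(1/n)$ of the normal benchmark (Hall, 1992). Su et al. (2026) bring the bootstrap to offline reinforcement learning (RL), where the data come from an unknown policy that may react to its whole past. Their guarantees are of first order. We ask whether the classical accuracy can be recovered, by their method or by any other.

We first fix notation. A CMC is a process $Z_i=(X_i,A_i)$ on a finite set $\mathcal S\times\mathcal A$ with $\mathbb P(X_{i+1}=t\mid Z_0,\dots,Z_i)=M^{(A_i)}_{X_i,t}$. We observe one trajectory $\mathcal D_n=(Z_0,\dots,Z_{n-1},X_n)$. Let $N_s^{(a)}$ be the number of visits to $(s,a)$ and $\hat M$ the count-based estimator of $M$, with unvisited rows filled arbitrarily. The target is a scalar $\theta=\theta(M)$, estimated by $\hat\theta=\theta(\hat M)$. Write $v_s^{(a)}(M)$ for the variance of $t\mapsto\partial\theta/\partial M^{(a)}_{s,t}$ under $M^{(a)}_{s,\cdot}$, and set
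$$\sigma_n^2=\sum_{s,a}\frac{v_s^{(a)}(M)}{\mathbb EN_s^{(a)}},\qquad \hat\sigma^2=\sum_{s,a}\frac{v_s^{(a)}(\hat M)}{N_s^{(a)}\vee1}.$$
Fix $\alpha\in(0,1)$. Let $\varphi,\Phi$ be the standard normal density and distribution function, and let $z=\Phi^{-1}(1-\alpha/2)$. The plug-in CI is $\mathcal W=[\hat\theta-z\hat\sigma,\hat\theta+z\hat\sigma]$.

**Error of a confidence set:** A confidence set $\mathcal C$ is any closed subset of $\mathbb R$ computed from $\mathcal D_n$ and independent randomness. Under a law $P$, its error is
$$\operatorname{err}(\mathcal C;P)=\max\Big\{1-\alpha-P(\theta\in\mathcal C),\ \frac{\mathbb E_P|\mathcal C|}{2z\sigma_n}-1,\ 0\Big\},$$
where $|\cdot|$ is Lebesgue measure. Length must enter the criterion because widening a set can always remove its undercoverage.

Let $\Delta$ bound the weak mixing norm of the chain, and put $\nu=n/\Delta^2$. Our contributions are as follows.

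- **A lower bound for all procedures.** Every confidence set has worst-case error at least $c\nu^{-2/3}$. For every sequence of confidence sets, one fixed CMC satisfying the hypotheses of Su et al. (2026) forces error $cn^{-2/3}$ infinitely often. (See Theorem 1.)
- **A matching interval.** Shifting $\mathcal W$ by a Gaussian of size $\nu^{-1/3}$ standard errors gives error $\nu^{-2/3}$, up to a power of $\log\nu$. (See Theorem 2.)
- **Consequences for the bootstrap, OPE and OPR.** The percentile, pivot and plug-in CIs have worst-case error at least $c\nu^{-1/2}$. The minimax rate carries over to RL targets. (See Propositions 1 and 2.)

Section 2 discusses earlier work, Section 3 states the results with proof sketches, and Section 4 concludes. Full proofs are in the appendices.

## 2 Related Work

For CMCs with history-dependent policies, Su et al. (2025) prove central limit theorems and Su et al. (2026) prove bootstrap consistency. Hao et al. (2021) and Wang et al. (2026) obtain consistency in episodic models. Shen et al. (2026) establish efficient inference under a stability condition on the design. These are first-order results. For unrestricted policies, even the order of the interval length must increase (Vovk and Wang, 2026). Our lower bound concerns policies for which first-order efficient inference is available.

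Higher-order theory exists for Markov data (Horowitz, 2003; Dolgopyat and Hafouta, 2023). Williams and Hafouta (2026) give Berry–Esseen bounds for statistics of nonstationary mixing sequences. For sequential designs, Woodroofe (1989) develops prior-averaged expansions, and Chuang and Lai (2000) resample under a known sampling rule. Calonico et al. (2022) optimize coverage error within a class of local polynomial intervals.

Closest to our arguments are Bolthausen (1982) and Mykland (1992). Bolthausen slows the martingale central limit theorem by letting increments depend on the position of the running sum. Our policies use this idea, but they must obey a mixing constraint and defeat every confidence set. Mykland obtains martingale Edgeworth expansions for smooth test functions. Our upper bound needs an expansion of this kind with the sharp dependence on the smoothing scale.

We also borrow the Bayesian loss combining coverage and length (Joshi, 1969), smoothing by added noise (see Lahiri, 1993), and the martingale method for $\bar\eta$-mixing (Kontorovich and Ramanan, 2008). The upper bound further uses the approximation of Gordin (1969) and the refinement argument behind the integral of Young (1936).

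**Open problems.** To our knowledge, this literature leaves two questions unanswered. **(i)** Can any CI attain the classical error $O(1/n)$ under an unknown weakly mixing policy? **(ii)** If not, what is the optimal rate, and does the model-based bootstrap attain it?

## 3 Main Theoretical Results

### 3.1 Assumptions

**Definition 1 (Weak mixing norm).** For $i<j\le n$, let $\bar\eta_{i,j}$ be the largest total variation (TV) distance between the conditional laws of $(Z_j,\dots,Z_n)$ given two histories $(Z_0,\dots,Z_i)$ of positive probability that differ only at time $i$. Set $\|\Delta_n\|=\max_{0\le i\le n}(1+\sum_{j>i}\bar\eta_{i,j})$.

**Assumption 1 (Weak mixing).** $\|\Delta_n\|\le\Delta$.

This is the mixing condition of Su et al. (2026), with time zero included. Their occupation condition concerns a Cesàro limit and so does not constrain any given $n$. We use a finite-sample version.

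**Assumption 2 (Positive occupation).** For every $(s,a)$ and every interval $I\subseteq\{0,\dots,n-1\}$ with $|I|\ge\Delta^2$, we have $\sum_{i\in I}\mathbb P(Z_i=(s,a))\ge p_0|I|$, where $p_0>0$.

**Assumption 3 (Smooth target).** The kernel lies in a compact set $\mathcal M$. The map $\theta$ is $C^3$ near $\mathcal M$, and $\sum_{s,a}v_s^{(a)}>0$ on $\mathcal M$. Outside a neighborhood of $\mathcal M$, the functions $\theta$ and $v_s^{(a)}\ge0$ are extended in any bounded way.

Let $\mathcal P_n(\Delta)$ be the set of laws satisfying Assumptions 1–3. It increases with $\Delta$.

By the *consistency hypotheses* we mean those of Su et al. (2026, Theorem 1). They require sublinear growth of conditional expected return times, $\sup_n\|\Delta_n\|<\infty$, positive Cesàro limits of the occupation probabilities, and some $M^{(a)}_{s,s}>0$.

### 3.2 The Minimax Error

Let $\mathcal M_0$ consist of the kernels on $\mathcal S=\mathcal A=\{0,1\}$ for which $\theta:=M^{(1)}_{0,1}\in[1/4,3/4]$ and every pair other than $(0,1)$ leads to state $0$.

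**Theorem 1 (Lower bound).** *Take $\mathcal M=\mathcal M_0$ and $p_0=1/160$. There are an absolute constant $\Delta_0$ and constants $c,n_0>0$ depending only on $\alpha$ such that the following hold.*

*(i) If $n\ge n_0$ and $\Delta_0\le\Delta\le\sqrt n$, then every confidence set satisfies*
$$\sup_{P\in\mathcal P_n(\Delta)}\operatorname{err}(\mathcal C;P)\ge c\,\nu^{-2/3}.$$

*(ii) For every sequence $(\mathcal C_n)$ of confidence sets, there is a single CMC $P$ such that $\operatorname{err}(\mathcal C_n;P)\ge cn^{-2/3}$ for infinitely many $n$. This CMC satisfies the consistency hypotheses and lies in every $\mathcal P_n(\Delta_0)$.*

*Proof sketch.* Appendices A and B contain the proof.

**Step 1 (Rigidity).** A set with error $e$ agrees with $\mathcal W$ about whether $\theta$ is covered, except with probability about $\sqrt e$.

**Step 2 (An oscillating statistic).** Weight the coverage indicator by a cosine of the running estimation error, with wavelength about $\delta$ standard errors. Changing the sampling rate in the last $\delta^2n$ steps changes this weighted coverage by order $\delta$.

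**Step 3 (Weak feedback).** Split the change into $q\asymp\delta^2\nu$ small increments. A policy may use the cosine to decide whether to apply one increment, without violating Assumption 1. Each increment therefore changes the weighted coverage by $O(e)$. Hence $\delta\lesssim\sqrt e+\delta^2\nu e$, and we take $\delta\asymp\nu^{-1/3}$. ∎

The policy in this argument exploits the location of the interval's endpoints, which a random shift conceals. Let $\tilde\sigma$ be $\hat\sigma$ with $N_s^{(a)}\vee\Delta^2$ in the denominators. With an independent $G\sim\mathcal N(0,1)$, define
$$\mathcal C_\tau=\big[\hat\theta+\tilde\sigma(\tau G-z),\ \hat\theta+\tilde\sigma(\tau G+z)\big].$$

**Theorem 2 (Upper bound).** *There is a constant $C$, depending only on $\alpha$, $p_0$, $\mathcal M$ and the target, with the following property. If $\nu\ge3$, $\nu^{-2/5}\le\tau\le1$ and $P\in\mathcal P_n(\Delta)$, then*
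$$\big|P(\theta\in\mathcal C_\tau)-(1-\alpha)\big|\le C\tau^2+\frac{C\log^C\nu}{\tau\nu},\qquad\Big|\frac{\mathbb E|\mathcal C_\tau|}{2z\sigma_n}-1\Big|\le\frac{C\log^C\nu}{\nu}.$$
*In particular, $\tau=\nu^{-1/3}$ gives error $O(\nu^{-2/3}\log^C\nu)$.*

*Proof sketch.* Appendices C and D contain the proof.

**Step 1 (Blocking).** We cut time into about $\nu$ blocks. The influence of the entire past on a future $k$ blocks away is of order $k^{-1/2}$.

**Step 2 (Lindeberg expansion).** We replace the blocks by Gaussians one at a time. Summation by parts turns the fluctuations of the conditional variances into third-order terms.

**Step 3 (Averaging and symmetry).** The decay $k^{-1/2}$ is just enough to replace the random third-order coefficients by their means. The resulting terms are odd, so they cancel to leading order for a two-sided interval. ∎

The model-based bootstrap simulates $n$ steps from $\hat M$ under the policy $\hat\pi_b(a\mid s)\propto N_s^{(a)}$ and recomputes the estimator, giving $\hat\theta^*$. Let $q_-,q_+$ be the exact conditional $\alpha/2$ and $1-\alpha/2$ quantiles of $\hat\theta^*$. The percentile CI is $[q_-,q_+]$, and the pivot CI is $[2\hat\theta-q_+,2\hat\theta-q_-]$.

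**Proposition 1 (The bootstrap is not rate-optimal).** *In the setting of Theorem 1(i), each of the percentile, pivot and plug-in CIs has worst-case error at least $c\nu^{-1/2}$. The same bound holds for $\sup_P|P(\theta\in\mathcal C)-(1-\alpha)|$.*

Coverage errors of order $n^{-1/2}$ already arise from discreteness (Brown et al., 2002). The additional factor $\Delta$ comes from feedback. The proof is in Appendix E.1.

### 3.3 Applications to OPE and OPR

Consider a discounted problem with known rewards. Write $V_\pi,Q_\pi$ for the value and action-value functions of a stationary target policy $\pi$, and $V_\star,Q_\star$ for the optimal ones.

**Proposition 2 (OPE and OPR).** *Subject to the positive variance condition in Assumption 3, Theorem 2 applies to every coordinate of $V_\pi$ and $Q_\pi$. It also applies to $V_\star$ and $Q_\star$ if the optimal actions are unique for each $M\in\mathcal M$. Conversely, there is a discounted problem on $\mathcal M_0$ with unique optimal actions in which Theorem 1 holds for both $Q_\pi(0,1)$ and $Q_\star(0,1)$.*

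The proof is in Appendix E.2.

## 4 Conclusion

Under an unknown weakly mixing policy, the optimal error of a two-sided CI has exponent $2/3$ in the effective sample size $n/\Delta^2$. The model-based bootstrap can therefore be improved. However, no studentization, calibration or other modification restores the classical order $1/n$ for coverage and length together.

Several questions remain. First, our bounds differ by a logarithmic factor. Second, the upper bound uses a known bound $\Delta$ and an occupation condition on all long windows. Third, we treat two-sided intervals from one trajectory, and the one-sided and episodic rates may differ. Finally, we have not optimized constants or tested the shifted interval numerically.

## References

- Bolthausen, E. (1982). Exact convergence rates in some martingale central limit theorems. *Ann. Probab.* 10.
- Brown, L., Cai, T. and DasGupta, A. (2002). Confidence intervals for a binomial proportion and asymptotic expansions. *Ann. Statist.* 30.
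- Calonico, S., Cattaneo, M. and Farrell, M. (2022). Coverage error optimal confidence intervals for local polynomial regression. *Bernoulli* 28.
- Chuang, C.-S. and Lai, T. L. (2000). Hybrid resampling methods for confidence intervals. *Statist. Sinica* 10.
- Dolgopyat, D. and Hafouta, Y. (2023). A Berry–Esseen theorem and Edgeworth expansions for uniformly elliptic inhomogeneous Markov chains. *Probab. Theory Related Fields* 186. arXiv:2111.03738.
- Gordin, M. (1969). The central limit theorem for stationary processes. *Soviet Math. Dokl.* 10.
- Hall, P. (1992). *The Bootstrap and Edgeworth Expansion*. Springer.
- Hao, B. et al. (2021). Bootstrapping fitted Q-evaluation for off-policy inference. *ICML*.
- Horowitz, J. (2003). Bootstrap methods for Markov processes. *Econometrica* 71.
- Joshi, V. M. (1969). Admissibility of the usual confidence sets for the mean of a univariate or bivariate normal population. *Ann. Math. Statist.* 40.
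- Kontorovich, L. and Ramanan, K. (2008). Concentration inequalities for dependent random variables via the martingale method. *Ann. Probab.* 36.
- Lahiri, S. (1993). Bootstrapping the Studentized sample mean of lattice variables. *J. Multivariate Anal.* 45.
- Mykland, P. (1992). Asymptotic expansions and bootstrapping distributions for dependent variables: a martingale approach. *Ann. Statist.* 20.
- Shen, Z. et al. (2026). Efficient inference after directionally stable adaptive experiments. arXiv:2602.21478.
- Su, Z., Banerjee, I. and Klabjan, D. (2025). Central limit theorems for transition probabilities of controlled Markov chains. arXiv:2508.01517.
- Su, Z., Banerjee, I. and Klabjan, D. (2026). Model-based bootstrap of controlled Markov chains. arXiv:2605.12410.
- Vovk, V. and Wang, R. (2026). Confidence intervals for causal effects in sequential decision making. arXiv:2605.25687.
- Wang, W., Li, Y., Wu, X. and Jing, B. (2026). Model-based bootstrap for offline policy evaluation in tabular reinforcement learning. arXiv:2609.20389.
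- Williams, B. and Hafouta, Y. (2026). Berry–Esseen bounds for statistics of non-stationary, $\phi$-mixing random variables. arXiv:2604.03712.
- Woodroofe, M. (1989). Very weak expansions for sequentially designed experiments: linear models. *Ann. Statist.* 17.
- Young, L. C. (1936). An inequality of the Hölder type, connected with Stieltjes integration. *Acta Math.* 67.

## A Auxiliary Lemmas for Theorem 1

### A.1 The Behavior Policies

Start at $X_0=0$. *Round* $j\ge1$ consists of times $2j-2$ and $2j-1$. At the first time, the policy either plays $1$, which we call a *probe*, or plays $0$. Let $Y_j=X_{2j-1}$. At the second time, it plays $0$ if $Y_j=0$ and a uniformly random action otherwise. Every round thus starts in state $0$.

The data are a function of the first $J=\lceil n/2\rceil$ rounds and reveal all their probes and outcomes. If $N$ is the number of probes and $v(\theta)=\theta(1-\theta)$, then $\hat\theta$ is the fraction of successful probes and $\hat\sigma^2=v(\hat\theta)/N$.

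Fix integers $D,q\ge1$ and $j_0\ge0$, and put
$$h=2qD^2,\qquad t=J-h,\qquad\delta=\sqrt{h/n}.$$
We assume throughout that $\delta$ is sufficiently small, which forces $n$ to be large. Rounds $1,\dots,j_0$ follow a policy fixed in advance. Rounds $j_0+1,\dots,t$ all probe. Rounds $t+1,\dots,J$ form the *window*.

For $u\in[0,1]$, *rule $u$* divides the window into $q$ segments, each made of $D^2$ pairs of rounds. The first round of a pair probes independently with probability $\frac12+\frac u{4D}$. The second probes exactly when a strict majority of the first rounds so far in its segment have probed.

For $\theta\in[1/4,3/4]$, define
$$H_\theta=\sum_{j=j_0+1}^t(Y_j-\theta),\qquad B_\theta=z\sqrt{v(\theta)(t-j_0)}.$$
Let $\omega_\theta$ be the least $\omega\in[h^{-1/2},2h^{-1/2}]$ with $\sin(\omega B_\theta)=1$. It exists because $B_\theta/\sqrt h\ge2\pi$ for small $\delta$. We use two kinds of policy.

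- The *plain policy* $u$ applies rule $u$.
- The *feedback policy* $(u,\theta')$, for $u\le1-1/q$, applies rule $u'=u+1/q$ with probability $g=\frac12\{1+\cos(\omega_{\theta'}H_{\theta'})\}$ and rule $u$ otherwise.

We call rounds $j_0+1,\dots,J$ a *stretch*. Behavior within a stretch ignores all earlier rounds.

### A.2 The Mixing Bound

**Lemma 1.** *There is an absolute $\Delta_0\ge3$ with the following property. Concatenate finitely or infinitely many stretches with the same $D$, and probe in any remaining rounds. For every true $\theta\in[1/4,3/4]$, the resulting CMC lies in $\mathcal P_n(\Delta_0D)$ for all $n$. Its conditional expected return times are bounded.*

*Proof.* Any five consecutive times contain two complete rounds. In one of them, the conditional probability of a probe is at least $1/2$. That round visits any given state–action pair with conditional probability at least $1/16$. This bounds the return times and gives Assumption 2 with $p_0=1/160$.

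Let $\beta_{j,k}$ be the coefficient of Definition 1 for the sequence of rounds. Convexity of TV gives $\|\Delta_n\|\le2+2\sup_j\sum_{k>j}\beta_{j,k}$. Different stretches are independent, so it suffices to consider one.

Let $\mu_u$ be the law of the window under rule $u$. Rules $u$ and $u'$ differ in $qD^2$ coin biases, each by $1/(4qD)$. Pinsker's inequality therefore gives $\|\mu_u-\mu_{u'}\|_{\rm TV}\le Cq^{-1/2}$.

*Case $j\le t$.* For a plain policy, $\beta_{j,k}=0$. For a feedback policy, write $\omega=\omega_{\theta'}$. If $k\le t+1$, condition on rounds $k,\dots,t$ and average $g$ over the $k-j-1$ intervening outcomes. Changing $Y_j$ changes this average by at most
$$\omega\,|1-\theta+\theta e^{\mathrm i\omega}|^{k-j-1}\le\omega e^{-c\omega^2(k-j-1)}.$$
Thus $\beta_{j,k}\le Cq^{-1/2}\omega e^{-c\omega^2(k-j-1)}$. For $t+1<k\le J$, we have $\beta_{j,k}\le Cq^{-1/2}\omega$. The sum over $k$ is at most $Cq^{-1/2}(\omega^{-1}+h\omega)\le CD$.

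*Case $j>t$.* Under a fixed rule, changing round $j$ shifts the segment's count of first-round probes by at most one. A binomial with $l$ trials and success probability in $[1/2,3/4]$ is within TV distance $C/\sqrt{l+1}$ of its unit shift. Hence $\beta_{j,k}\le C/\sqrt{k-j}$ within the segment, and it vanishes afterwards. The sum is at most $CD$.

Under feedback, the conditional future is a mixture of the futures under the two rules. Changing round $j$ multiplies the posterior odds of these rules by $1+O(1/(qD))$. This adds at most $C/(qD)$ to each of at most $h$ coefficients, and so at most $CD$ in total. ∎

### A.3 Rigidity of Accurate Confidence Sets

Fix $I=[\theta_-,\theta_+]\subseteq[1/4,3/4]$ with $\theta_-<\theta_+$. Draw the true parameter $\vartheta$ from the density on $I$ proportional to $\{(\theta-\theta_-)(\theta_+-\theta)\}^9$. Let $\bar P_u$ be the joint law of $\vartheta$, the data under the plain policy $u$, and the procedure's randomness. Set
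$$\varepsilon=n^{-4/5}+\delta^4,\qquad\kappa_u=\bar P_u(\vartheta\in\mathcal C\triangle\mathcal W).$$
In Appendices A and B, the constants $c,C$ depend only on $\alpha$. Constants in $O(\cdot)$, and the required smallness of $\delta$, may also depend on $I$ and $j_0$.

**Lemma 2.** *Suppose $\mathcal C$ has error at most $e<\infty$ under the plain policy $u$ for every $\theta\in I$. Then*
$$\bar P_u(\vartheta\in\mathcal C)\le1-\alpha+e+O(\varepsilon),\qquad\kappa_u\le C\sqrt e+O(\sqrt\varepsilon).$$

*Proof.* **Step 1 (The posterior).** The prior gives mass $O(1/n)$ to points within $2n^{-1/10}$ of the ends of $I$. By Azuma's inequality, the event
$$\mathcal G=\{\theta_-+n^{-1/10}\le\hat\theta\le\theta_+-n^{-1/10}\}$$
has probability $1-O(1/n)$. We work on $\mathcal G$.

The likelihood is proportional to $\vartheta^{N\hat\theta}(1-\vartheta)^{N(1-\hat\theta)}$. Near $\hat\theta$, the first two derivatives of the log prior are $O(n^{1/10})$ and $O(n^{1/5})$. Put $x=(\vartheta-\hat\theta)/\hat\sigma$. For $|x|\le\log n$, the log posterior is a constant plus
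$$-x^2/2+a_1x+a_3x^3+O\big(n^{-4/5}(1+x^4)\big),\qquad a_1,a_3=O(n^{-2/5}).$$
The log posterior is concave, so for larger $|x|$ it lies at least $|x|(\log n)/3$ below its value at zero. The posterior density of $x$ is therefore
$$p(x)=\varphi(x)(1+a_1x+a_3x^3)+R(x),\qquad\int(1+x^2)|R|=O(n^{-4/5}).\tag{A.1}$$

Let $\bar N$ be the mean of $N$ under $\bar P_u$. Only the first $j_0$ rounds can make $\mathbb E_\theta N$ depend on $\theta$, so $\mathbb E_\theta N=\bar N+O(1)$. Taylor expansion and (A.1) give
$$\lambda:=\mathbb E[\hat\sigma/\sigma_n(\vartheta)\mid\mathcal D_n]=\sqrt{\bar N/N}+O(n^{-4/5})=1+O(\sqrt\varepsilon).$$

**Step 2 (The Bayes loss).** Let $\mathcal L=\mathbf 1\{\vartheta\notin\mathcal C\}+\varphi(z)|\mathcal C|/\sigma_n(\vartheta)$. Put $E=(\mathcal C-\hat\theta)/\hat\sigma$ and $d=|E\triangle[-z,z]|$. The posterior mean of $\mathcal L$ is $1-\int_E\{p-\lambda\varphi(z)\}$.

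For $E=[-z,z]$, this equals $\alpha+2z\varphi(z)\lambda+O(\varepsilon)$. For general $E$, it is larger by at least
$$\int_{E\triangle[-z,z]}|\varphi(x)-\varphi(z)|\,dx-O(\sqrt\varepsilon)\,d-O(\varepsilon).$$
Since $|\varphi(x)-\varphi(z)|\ge c\min\{1,||x|-z|\}$, the integral is at least $c\min(d,d^2)$. The whole display is then at least $c(d\wedge1)^2-O(\varepsilon)$.

Jensen's inequality gives $\mathbb E\sqrt{\bar N/N}\ge1$. Taking expectations and using the bound on expected length, we obtain
$$\bar P_u(\vartheta\notin\mathcal C)+2z\varphi(z)e\ \ge\ \alpha+c\,\mathbb E[(d\wedge1)^2\mathbf 1_{\mathcal G}]-O(\varepsilon).$$
As $2z\varphi(z)<1$, the first claim follows.

Since $\bar P_u(\vartheta\notin\mathcal C)\le\alpha+e$, we also get $\mathbb E[(d\wedge1)^2\mathbf 1_{\mathcal G}]\le Ce+O(\varepsilon)$. Finally, (A.1) implies
$$\kappa_u\le\mathbb E[(d\wedge1)\mathbf 1_{\mathcal G}]+O(n^{-4/5}),\tag{A.2}$$
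and Cauchy–Schwarz proves the second claim. ∎

### A.4 The Weighted Coverage

Define $\Gamma_{\mathcal C}(u)=\mathbb E_{\bar P_u}[\cos(\omega_\vartheta H_\vartheta)\mathbf 1\{\vartheta\in\mathcal C\}]$.

**Lemma 3.** $\Gamma_{\mathcal W}(0)-\Gamma_{\mathcal W}(1)\ge c\delta-O(n^{-1/2}+\delta^2)$.

*Proof.* We condition on $\vartheta=\theta$ and drop $\theta$ from $v,H,B,\omega$. All bounds are uniform in $\theta$. Let $N'$ be the number of probes in the window, and let $H'$ be the sum of $Y_j-\theta$ over these probes. Under a plain policy, $H$ is independent of the window and of the first $j_0$ rounds.

**Step 1 (The coverage event).** With $\Sigma=N(\hat\theta-\theta)$, the event $\theta\in\mathcal W$ reads
$$\Sigma^2\le z^2\{Nv+(1-2\theta)\Sigma-\Sigma^2/N\}.$$
This places $\Sigma$ in an interval with endpoints $\pm z\sqrt{Nv}+O(1)=\pm B+O(1+h/\sqrt n)$. Also, $\Sigma=H+H'+O(1)$, and the atoms of $H$ have mass $O(n^{-1/2})$. We may therefore replace the event by $|H+H'|\le B$, at a cost of $O(n^{-1/2}+\delta^2)$.

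**Step 2 (Integrating out $H$).** Let $f$ be the $\mathcal N(0,v(t-j_0))$ density. The local de Moivre–Laplace theorem gives $\mathbb P(H=y)=f(y)+O(1/n)$ on the lattice of $H$. Moreover, $\|f'\|_\infty+\|f''\|_1=O(1/n)$, and
$$\cos(\omega y)=c_\omega\int_{y-1/2}^{y+1/2}\cos(\omega x)\,dx,\qquad c_\omega=\frac{\omega/2}{\sin(\omega/2)}\in[1,2].$$
Summing over the $O(\sqrt n)$ relevant lattice points, we get
$$\mathbb E[\cos(\omega H)\mathbf 1\{|H+H'|\le B\}\mid H']=c_\omega\int_{-B-H'}^{B-H'}\cos(\omega x)f(x)\,dx+O(n^{-1/2}).$$
Two integrations by parts show that the integral is $[f(x)\sin(\omega x)/\omega]_{-B-H'}^{B-H'}+O(\delta^2)$. Now $f(\pm B-H')=f(B)+O(|H'|/n)$, $\mathbb E|H'|\le\sqrt h$, and $\sin(\omega B)=1$. The weighted coverage is thus
$$\frac{2c_\omega f(B)}{\omega}\,\mathbb E_u\cos(\omega H')+O(n^{-1/2}+\delta^2).$$
The prefactor lies in $[c\delta,C\delta]$ and does not depend on $u$.

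**Step 3 (Dependence on $u$).** For a probe, $\mathbb Ee^{\mathrm i\omega(Y_j-\theta)}=e^{-v\omega^2/2}+O(\omega^3)$. Hence
$$\mathbb E_u\cos(\omega H')=\mathbb E_ue^{-v\omega^2N'/2}+O(h^{-1/2}),$$
and $\delta h^{-1/2}=n^{-1/2}$. The function $y\mapsto e^{-v\omega^2y/2}$ has slope at most $-c/h$ on $[0,h]$. Under the monotone coupling of the coins, $N'$ increases with $u$. It therefore suffices to show that $\mathbb E_1N'-\mathbb E_0N'\ge ch$.

For $1\le k\le D^2$ and $0\le p-\frac12\le\frac1{4D}$, Stirling's formula gives
$$\frac d{dp}\mathbb P\{\mathrm{Bin}(k,p)>k/2\}=k\,\mathbb P\{\mathrm{Bin}(k-1,p)=\lfloor k/2\rfloor\}\ge c\sqrt k.$$
Each segment thus gains at least $c\sum_{k\le D^2}\sqrt k/D\ge cD^2$ expected probes, as required. ∎

## B Proof of Theorem 1

**Step 1 (Telescoping).** Let $e$ be the supremum of the error of $\mathcal C$ over true parameters $\theta\in I$, the plain policies $u$, and the feedback policies $(u,\theta)$. We may assume $e<\infty$.

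Averaged over the prior, the coverage under the feedback policy $(u,\vartheta)$ equals
$$\tfrac12\{\bar P_u(\vartheta\in\mathcal C)+\bar P_{u'}(\vartheta\in\mathcal C)\}+\tfrac12\{\Gamma_{\mathcal C}(u')-\Gamma_{\mathcal C}(u)\}.$$
This is at least $1-\alpha-e$. By Lemma 2, $\Gamma_{\mathcal C}(u)-\Gamma_{\mathcal C}(u')\le4e+O(\varepsilon)$. Sum over $u=0,1/q,\dots,1-1/q$. Since $|\Gamma_{\mathcal C}(u)-\Gamma_{\mathcal W}(u)|\le\kappa_u$, Lemma 3 yields
$$c\delta\le4qe+\kappa_0+\kappa_1+O(n^{-1/2}+\delta^2+q\varepsilon).\tag{B.1}$$

Put $\nu'=n/D^2$ and $q=\lceil\nu'^{1/3}\rceil$. Then $\delta\asymp\nu'^{-1/3}$ and $\varepsilon=O(\nu'^{-4/5})$. Inserting the bound on $\kappa_u$ from Lemma 2 gives
$$c\nu'^{-1/3}\le C\nu'^{1/3}e+C\sqrt e+O(\nu'^{-2/5}).$$
Consequently,
$$e\ge c_1\nu'^{-2/3}\quad\text{whenever }\nu'\ge\nu_0(\alpha,I,j_0),\tag{B.2}$$
where $c_1>0$ depends only on $\alpha$.

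**Step 2 (Part (i)).** Take $j_0=0$, $I=[1/4,3/4]$ and $D=\lfloor\Delta/\Delta_0\rfloor$. Then $\nu\le\nu'\le4\Delta_0^2\nu$. For $\nu\ge\nu_0$, Lemma 1 and (B.2) prove the claim. For $1\le\nu<\nu_0$, apply this case to the smaller class $\mathcal P_n(\sqrt{n/\nu_0})$, with $n_0=\Delta_0^2\nu_0$.

**Step 3 (Part (ii)).** Take $D=1$. Suppose we have fixed a nondegenerate closed interval $I_k$ and a policy for the first $j_0=\lceil n_k/2\rceil$ rounds. We start from $[1/4,3/4]$ and no rounds.

Choose $n_{k+1}\ge2n_k$ large enough for (B.2) with this $I_k$ and $j_0$. Some $\theta\in I_k$ and some next stretch then give $\mathcal C_{n_{k+1}}$ an error exceeding $\frac12c_1n_{k+1}^{-2/3}$. Fix that stretch, including its design parameter.

For a fixed policy, the error is lower semicontinuous in the true $\theta$. Indeed, there are finitely many datasets, their probabilities are polynomials in $\theta$, and Fatou's lemma applies to noncoverage because the sets are closed. The strict inequality therefore persists on a nondegenerate closed interval $I_{k+1}\subseteq I_k$.

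Take $\theta\in\bigcap_kI_k$ and concatenate the stretches. The error bound holds at every $n_k$. Lemma 1 gives membership in $\mathcal P_n(\Delta_0)$ and bounded expected return times. The windows have length $O(n_k^{1/3})$ and hence density zero. The occupation probabilities therefore have the same positive Cesàro limits as under constant probing. Finally, $M^{(0)}_{0,0}=1$. ∎

## C Auxiliary Lemmas for Theorem 2

In Appendices C and D, constants depend only on the quantities listed in Theorem 2. The assumptions give $n\sigma_n^2\asymp1$ and $\tilde\sigma\le C\sqrt\nu\,\sigma_n$. The theorem is therefore trivial for bounded $\nu$, and we take $\nu$ large.

Let $m=\lfloor n/\lceil\Delta^2\rceil\rfloor\asymp\nu$, $b=n/m$ and $t_k=\lfloor kb\rfloor$. *Block* $k$ is $(Z_{t_{k-1}},\dots,Z_{t_k})$. It contains between $\Delta^2$ and $5\Delta^2$ transitions. For $k\ge1$, let $\mathbb E_k$ denote conditioning on $Z_0,\dots,Z_{t_k}$, and set $\mathbb E_0=\mathbb E$.

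For deterministic $a$, write $V\preceq a$ if $\|V\|_p\le C(p\log m)^Ca$ for all $p\ge2$. We write $\tilde O(a)$ for such a quantity. For deterministic $V$, this means $|V|\le Ca\log^Cm$. The relation is preserved by sums, products and conditional expectations. By Markov's inequality, it implies $|V|\le a\log^{C'}m$ outside an event of probability $m^{-10}$.

### C.1 Forgetting the Past

**Lemma 4.** *(a) If $F\preceq a$ is a function of blocks $k,\dots,m$ and $l<k$, then $\mathbb E_lF-\mathbb EF\preceq a/\sqrt{k-l}$.*

*(b) If $Y$ is the sum of a bounded function of $(Z_j,X_{j+1})$ over the transitions in $h$ consecutive blocks, then $Y-\mathbb EY\preceq b\sqrt h$.*

*Proof.* Since $\bar\eta_{i,j}$ is nonincreasing in $j$, Assumption 1 gives $\bar\eta_{i,j}\le\Delta/(j-i+1)$.

(a) The case $k-l=1$ is trivial. Otherwise, suppose first that $F$ is bounded. Its Doob increment at time $i\le t_l$ is at most $2\|F\|_\infty\Delta/(t_{k-1}-i+1)$. The squares of these bounds sum to at most $C\|F\|_\infty^2/(k-l)$. Azuma's inequality gives
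$$\|\mathbb E_lF-\mathbb EF\|_p\le C\sqrt p\,\|F\|_\infty/\sqrt{k-l}.$$
For general $F$, truncate at $\mathrm e\|F\|_{2p\log m}$. The discarded part is nonzero with probability at most $m^{-2p}$, so its $L^p$ norm is at most $\|F\|_{2p}/m$.

(b) Let the sum have $T\asymp bh$ terms. Every Doob increment is at most $C\Delta$, and increments after the last term vanish. At distance $r$ before the first term, the increment is at most $CT\Delta/r$. The squares sum to at most $CT\Delta^2\le Cb^2h$, and Azuma's inequality applies. ∎

### C.2 Martingale Approximation

Put $p_s^{(a)}=\mathbb EN_s^{(a)}/n\ge p_0$, and define the bounded martingale differences
$$e_j^{sat}=\mathbf 1\{Z_j=(s,a)\}\big(\mathbf 1\{X_{j+1}=t\}-M^{(a)}_{s,t}\big),\qquad\zeta_j=\frac1{\sqrt n\sigma_n}\sum_{s,a,t}\frac{\partial\theta}{\partial M^{(a)}_{s,t}}\frac{e_j^{sat}}{p_s^{(a)}}.$$
With sums over $t_{k-1}\le j<t_k$, let $U_k$ be the centered vector with four groups of coordinates:
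$$\xi_k=\frac1{\sqrt b}\sum_j\zeta_j,\qquad\frac1{\sqrt b}\sum_je_j^{sat},\qquad\frac1b\sum_j\big[\mathbf 1\{Z_j=(s,a)\}-\mathbb P(Z_j=(s,a))\big],\qquad y_k=\frac1b\sum_j(\zeta_j^2-\mathbb E\zeta_j^2).$$
Assumption 2, the definition of $\sigma_n$ and orthogonality give, respectively,
$$\mathbb E\xi_k^2\asymp1,\qquad\sum_{k=1}^m\mathbb E\xi_k^2=m,\qquad\mathbb E_{k-1}\xi_k^2-\mathbb E\xi_k^2=\mathbb E_{k-1}y_k.\tag{C.1}$$
A subscript $I$ denotes a sum over an interval $I$ of blocks. Azuma's inequality and Lemma 4(b) give $U_I\preceq\sqrt{|I|}$.

Define
$$\rho_k=\mathbb E_k\sum_{l>k}U_l,\qquad d_k=U_k+\rho_k-\rho_{k-1},\qquad W_k=\sum_{l\le k}d_l.$$
Then $W$ is a martingale, $\rho_0=\rho_m=0$, and $W_m=\sum_kU_k$. The first coordinate of $W_k$ is $S_k=\sum_{l\le k}\xi_l$. We write $\rho_k^y,d_k^y$ for the coordinates corresponding to $y_k$.

Call a sequence $(V_k)$ *regular* if $V_k\preceq1$ and, uniformly in $l$ and $h$,
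$$\mathbb E_l\sum_{k=l+1}^{l+h}(V_k-\mathbb EV_k)\preceq\sqrt h.$$

**Lemma 5.** *We have $\rho_k\preceq1$ and $W_k-W_l\preceq\sqrt{k-l}$ for $l<k$. The sequences $\xi_k^3$ and $\xi_k\rho_k^y$, and all entries of $d_kd_k^\top$, are regular.*

*Proof.* Split $(l,l+h]$ into the $O(\log m)$ intervals $I_i=(l,l+h]\cap[l+2^i,l+2^{i+1})$. Lemma 4(a) gives $\mathbb E_lU_{I_i}\preceq1$. This proves the bound on $\rho$, and then the bound on $W$.

By orthogonality, $\mathbb E_l\sum_{k\in I_i}d_kd_k^\top=\mathbb E_l[d_{I_i}d_{I_i}^\top]$. Since $d_{I_i}-U_{I_i}\preceq1$, we have $d_{I_i}d_{I_i}^\top-U_{I_i}U_{I_i}^\top\preceq2^{i/2}$. Lemma 4(a) gives $(\mathbb E_l-\mathbb E)[U_{I_i}U_{I_i}^\top]\preceq2^{i/2}$. Summing over $i$ proves the regularity of $d_kd_k^\top$.

Any $V_k\preceq1$ depending only on block $k$ is regular, by Lemma 4(a). This covers $\xi_k^3$ and $\xi_ky_k$. Finally,
$$\xi_k\rho_k^y=\xi_kd_k^y-\xi_ky_k+\xi_k\rho_{k-1}^y,$$
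and the last term has conditional mean zero. ∎

### C.3 Averaging of Regular Sequences

Let $L_*=m^{1/20}$. Let $K\ge1$ be the smallest number such that
$$\mathbb P(|S_k-x|\le L)\le KL/\sqrt k\qquad\text{for all }1\le k\le m,\ x\in\mathbb R,\ L\ge L_*.$$
It is finite. Lemma 7 will show that it is bounded, and until then no constant depends on it.

Fix $k$, $x$ and $L\in[L_*,C\sqrt m]$. For $0\le l\le k$, put
$$L_l^2=L^2+k-l,\qquad\Psi_l(w)=\frac{1+|w|^2/m}{(1+|w_1-x|/L_l)^2}.$$
If $V\preceq a$ and $R\preceq L_l$, then
$$\mathbb E\Big[|V|\sup_{|w|\le|R|}\Psi_l(W_l+w)\Big]\preceq aKL_l/\sqrt k.\tag{C.2}$$
To see this, set $\chi=(1+|S_l-x|/L_l)^{-2}\le1$. The integrand is at most $V'\chi$ for some $V'\preceq a$. If $l\ge k/2$, cutting the line into intervals of length $L_l$ gives $\mathbb E\chi\le CKL_l/\sqrt k$. If $l<k/2$, this bound is trivial. The bound is at least $m^{-1/2}$, so Hölder's inequality with exponent $\log m$ proves (C.2).

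We say that deterministic functions $g_0,\dots,g_k$ have *order $j$* if, for each fixed $i\ge0$ and uniformly in $w$,
$$|\nabla^ig_l|\preceq L_l^{-j-i}\Psi_l,\qquad|\nabla^i(g_l-g_{l-1})|\preceq L_l^{-j-i-2}\Psi_l.$$

**Lemma 6.** *If $(V_l)$ is regular and $(g_l)$ has order $j\ge3$, then*
$$\sum_{l=1}^k\mathbb E[g_l(W_{l-1})(V_l-\mathbb EV_l)]\preceq KL^{2-j}/\sqrt k.$$

*Proof.* Write $\bar V_l=V_l-\mathbb EV_l$ and $F_l=g_{l+1}(W_l)$. Cut $(0,k]$ at the points $k-\lceil L^2\rceil(2^i-1)$. On the $i$-th piece, $L_l\asymp\Lambda:=2^{i/2}L$, and the length is at most $2\Lambda^2$.

For a subinterval $(l_1,l_3]$ of this piece, let $\Xi(l_1,l_3)=\mathbb E[F_{l_1}\bar V_{(l_1,l_3]}]$. Conditioning at $l_1$ and using regularity and (C.2), we find that the value of $\Xi$ on the whole piece is $\tilde O(K\Lambda^{2-j}/\sqrt k)$.

Bisecting a subinterval of length $h$ at $l_2$ changes the total by
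$$\Xi(l_1,l_2)+\Xi(l_2,l_3)-\Xi(l_1,l_3)=\mathbb E\big[(F_{l_2}-F_{l_1})\,\mathbb E_{l_2}\bar V_{(l_2,l_3]}\big].$$
By the mean value theorem, Lemma 5 and (C.2), this is
$$\preceq\big(\sqrt h\,\Lambda^{-j-1}+h\Lambda^{-j-2}\big)\sqrt h\,\frac{K\Lambda}{\sqrt k}\preceq\frac{hK\Lambda^{-j}}{\sqrt k}.$$
After $O(\log m)$ levels of bisection, only singletons remain, and their total is the desired sum over the piece. Each level contributes $\tilde O(K\Lambda^{2-j}/\sqrt k)$. The sum over pieces is geometric. ∎

### C.4 A Smoothed Local Limit Theorem

Let $\varphi_L$ be the $\mathcal N(0,L^2)$ density. Let $\gamma_1,\dots,\gamma_m$ be independent centered Gaussian vectors with covariances $\mathbb Ed_ld_l^\top$, independent of the chain.

**Lemma 7.** *We have $K\le C$. Moreover, let $i\in\{0,2\}$, let $P$ be a polynomial of degree at most two with bounded coefficients, and set $F(w)=\varphi_L^{(i)}(w_1-x)P(w/\sqrt m)$. For $1\le k\le m$ and $L_*\le L\le C\sqrt m$,*
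$$\mathbb EF(W_k)-\mathbb EF(\gamma_{(0,k]})\preceq L^{-i-1}/\sqrt k.$$

*Proof.* Put $g_l(w)=\mathbb EF(w+\gamma_{(l,k]})$. The first coordinate of $\gamma_{(l,k]}$ has variance $\varsigma^2\asymp k-l$. Regress the other coordinates on it; the coefficients are $\tilde O(1)$. Gaussian integration by parts then gives
$$g_l(w)=\sum_{r=0}^2\Big(\frac{\varsigma^2}{\sqrt m}\Big)^r\varphi^{(i+r)}_{\sqrt{L^2+\varsigma^2}}(w_1-x)\,P_r(w/\sqrt m),$$
where each $P_r$ has degree at most two and coefficients $\tilde O(1)$.

We have $\varsigma^2/\sqrt m\le CL_l$ and $L_l\le C\sqrt m$. This gives the derivative bounds required for order $i+1$. The difference bounds follow by Taylor expansion in $g_{l-1}(w)=\mathbb Eg_l(w+\gamma_l)$. Thus $(g_l)$ has order $i+1$.

The difference in the lemma equals $\sum_l\mathbb E[g_l(W_{l-1}+d_l)-g_l(W_{l-1}+\gamma_l)]$. In its Taylor expansion, the linear terms vanish. The quadratic terms sum to
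$$\tfrac12\sum_l\mathbb E\big\langle\nabla^2g_l(W_{l-1}),\,d_ld_l^\top-\mathbb Ed_ld_l^\top\big\rangle\preceq KL^{-i-1}/\sqrt k,$$
by Lemmas 5 and 6. By (C.2), the remainders total $\tilde O(K\sum_lL_l^{-i-3}/\sqrt k)$, which obeys the same bound. This proves the estimate with an extra factor $K$.

Apply that estimate with $i=0$ and $P=1$. For $L_*\le L\le\sqrt m$,
$$\mathbb P(|S_k-x|\le L)\le CL\,\mathbb E\varphi_L(S_k-x)\le\frac L{\sqrt k}\Big(C+\frac{CK\log^Cm}{L_*}\Big).$$
For larger $L$ the bound is trivial. Hence $K\le C+K/2$ for large $m$, so $K\le C$. ∎

## D Proof of Theorem 2

Put $L=\tau\sqrt m\in[L_*,\sqrt m]$ and $\mathcal E=1/(L\sqrt m)\asymp1/(\tau\nu)$. Define the even function $\psi=\mathbf 1_{[-z\sqrt m,z\sqrt m]}*\varphi_L$. Given the data, and provided $\tilde\sigma>0$, the coverage probability is $\psi(T)$, where $T=\sqrt m(\hat\theta-\theta)/\tilde\sigma$.

**Step 1 (Expansion and length).** Let $w=W_m/\sqrt m$, and write $w^M,w^N$ for its second and third groups of coordinates. Outside an event of probability $m^{-10}$, we have $|w|\le\log^Cm$. There the floor in $\tilde\sigma$ is inactive, and
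$$\frac{N_s^{(a)}}n=p_s^{(a)}+\frac{w^N_{sa}}{\sqrt m},\qquad\sqrt n\big(\hat M^{(a)}_{s,t}-M^{(a)}_{s,t}\big)=\frac{w^M_{sat}}{p_s^{(a)}+w^N_{sa}/\sqrt m}.$$
Since $m\le n$, Taylor's theorem gives
$$\frac{\tilde\sigma}{\sigma_n}=1+\frac{\ell(w)}{\sqrt m}+O\Big(\frac{|w|^2}m\Big),\qquad T=S_m+P(w)+O\Big(\frac{|w|^3}{\sqrt m}\Big).$$
Here $\ell$ is linear, $P$ is a homogeneous quadratic, and both have bounded coefficients. As $\mathbb Ew=0$ and $\tilde\sigma/\sigma_n\le C\sqrt m$ everywhere, the length bound follows.

**Step 2 (Removing the quadratic term).** We have $\psi'=\varphi_L(\cdot+z\sqrt m)-\varphi_L(\cdot-z\sqrt m)$. Taylor expansion and (C.2) yield
$$\mathbb P(\theta\in\mathcal C_\tau)=\mathbb E\psi(S_m)+\mathbb E[\psi'(S_m)P(w)]+\tilde O(1/m+\mathcal E).$$
The second integrand is an odd function of $W_m$, so its Gaussian expectation is zero. By Lemma 7 with $i=0$, its true expectation is $\tilde O(\mathcal E)$. Also, $1/m\le\mathcal E$.

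**Step 3 (Third-order Lindeberg expansion).** Let $u_l$ be $\psi$ convolved with a centered normal law of variance $\sum_{j>l}\mathbb E\xi_j^2$. By the proof of Lemma 7, $(u_l')$ is a difference of two families of order one, with $k=m$. By (C.2), fourth-order remainders total $\tilde O(\sum_lL_l^{-3}/\sqrt m)=\tilde O(\mathcal E)$. Telescoping as before and using (C.1), we obtain
$$\mathbb E\psi(S_m)-u_0(0)=\sum_{l=1}^m\mathbb E\Big[\tfrac12u_l''(S_{l-1})y_l+\tfrac16u_l'''(S_{l-1})\xi_l^3\Big]+\tilde O(\mathcal E).$$
Now $\mathbb E_{l-1}y_l=\mathbb E_{l-1}(\rho^y_{l-1}-\rho^y_l)$ and $\rho_0=\rho_m=0$. Summation by parts and a further Taylor expansion give
$$\sum_{l=1}^m\mathbb E[u_l''(S_{l-1})y_l]=\sum_{l=1}^{m-1}\mathbb E\big[\{u_{l+1}''(S_l)-u_l''(S_{l-1})\}\rho_l^y\big]=\sum_{l=1}^m\mathbb E[u_l'''(S_{l-1})\xi_l\rho_l^y]+\tilde O(\mathcal E).$$
The sequence $V_l=\xi_l^3/6+\xi_l\rho_l^y/2$ is regular by Lemma 5. Lemma 6 with $j=3$ therefore gives
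$$\mathbb E\psi(S_m)-u_0(0)=\sum_{l=1}^m\mathbb EV_l\cdot\mathbb Eu_l'''(S_{l-1})+\tilde O(\mathcal E).$$

**Step 4 (Symmetry).** Each $u_l'''$ is odd, so the term $l=1$ vanishes. For $l\ge2$, Lemma 7 with $i=2$ and $k=l-1$ gives $\mathbb Eu_l'''(S_{l-1})\preceq(L^2+m-l)^{-3/2}(l-1)^{-1/2}$. Splitting the sum at $m/2$ shows that
$$\sum_{l=2}^m(L^2+m-l)^{-3/2}(l-1)^{-1/2}\le C(1/m+\mathcal E).$$
Thus the coverage is $u_0(0)+\tilde O(\mathcal E)$. By (C.1),
$$u_0(0)=2\Phi\big(z/\sqrt{1+\tau^2}\big)-1=1-\alpha+O(\tau^2).\qquad∎$$

## E Proofs of Propositions

### E.1 Proof of Proposition 1

We use the following finite-state case of Dolgopyat and Hafouta (2023, Theorem 1). Suppose all two-step transition probabilities of a Markov chain are at least $c>0$. Let $\Sigma$ be a sum of uniformly bounded functions of consecutive pairs of states, with variance tending to infinity. Then the standardized $\Sigma$ is within Kolmogorov distance $C/\operatorname{sd}(\Sigma)$ of $\Phi$. The constant depends only on $c$, the bound and the number of states.

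For bounded $\nu$, we pass to a smaller class as in Appendix B, so assume $\nu$ is large. Use Appendix A with $j_0=0$, $I=[1/4,3/4]$, $D=\lfloor\Delta/\Delta_0\rfloor$, and a constant $q$ chosen below.

Under a plain policy, $\hat\theta$ and all $\hat\pi_b(a\mid s)$ lie in $[c,1-c]$ outside an event of probability $Ce^{-cn}$. All two-step probabilities of the bootstrap state–action chain are then bounded below. In particular, this chain mixes geometrically, with uniform constants.

Arrivals at and departures from each state differ by at most one. The empirical pair frequencies are therefore invariant for the bootstrap kernel up to $O(1/n)$, and so lie within $O(1/n)$ of its stationary law. The bootstrap count $N^*$ of the pair $(0,1)$ thus has mean $N+O(1)$ and variance $O(n)$. It vanishes with exponentially small probability.

For $|x|\le z+1$, consider $\Sigma=N^*(\hat\theta^*-\hat\theta)-x\hat\sigma N^*$. Its first term is a martingale sum with variance $v(\hat\theta)\mathbb E^*N^*$. Hence $\Sigma$ has mean $-x\hat\sigma(N+O(1))$ and standard deviation $\hat\sigma N+O(1)$. The cited theorem gives
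$$\mathbb P^*(\hat\theta^*\le\hat\theta+x\hat\sigma)=\Phi(x)+O(n^{-1/2}).$$
It follows that $q_\pm=\hat\theta\pm z\hat\sigma+O(1/n)$. By (A.2), $\kappa_u=O(n^{-1/2})$ for all three intervals.

Inequality (B.1) now reads
$$c\delta\le4qe+O(n^{-1/2}+\delta^2+q\varepsilon),\qquad\delta=D\sqrt{2q/n}.$$
Choose $q$ large enough to absorb the $n^{-1/2}$ term. For large $\nu$, the other remainders are absorbed as well. Thus $e\ge c\nu^{-1/2}$.

If $e$ instead denotes the worst absolute coverage error, then $\bar P_u(\vartheta\in\mathcal C)\le1-\alpha+e$ holds directly. Inequality (B.1) and the conclusion follow in the same way. ∎

### E.2 Proof of Proposition 2

For a fixed policy, the Bellman equations form a linear system that is invertible near every stochastic kernel. Hence $V_\pi$ and $Q_\pi$ are smooth in $M$. If the optimal actions are unique, continuity of $Q_\star$ makes the optimal policy locally constant, as observed by Su et al. (2026). Then $V_\star$ and $Q_\star$ are smooth as well, and Theorem 2 applies.

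For the converse, take discount factor $1/2$, reward $2s-2a$, and the target policy $\pi$ that always plays $0$. On $\mathcal M_0$,
$$V_\pi(0)=0,\qquad V_\pi(1)=2,\qquad Q_\pi(0,1)=\theta-2,\qquad Q_\pi(1,1)=0.$$
Action $0$ is thus uniquely optimal in both states, and $Q_\star(0,1)=Q_\pi(0,1)=\theta-2$. Deterministic rows contribute no variance, so $\sigma_n$ is the same as for $\theta$. Translating confidence sets by $2$ reduces the claim to Theorem 1. ∎
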